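\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\Zs}{{\mathbb Z}_*}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\Nn}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Relaxation Times to the Turnpike and Hilbert's Inequality for Infinitely Many Oscillators with One Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider infinitely many undamped oscillators with distinct positive frequencies tending to infinity. They are driven by one scalar control through a square-summable actuator, and the running cost is the energy plus the squared control. The relaxation time of a mode is the optimal cost of returning to the turnpike from a unit of energy stored in that mode. We determine all sequences of finite relaxation times that an actuator can produce, and prove that each of them determines the actuator up to the signs of its coefficients. No gap condition is needed. When a gap condition holds, the attainable sequences are exactly the weights with square-summable reciprocals for which Hilbert's inequality holds with a constant less than one. We also compute the Riccati operator in closed form and show that two actuator design problems are convex in the relaxation times. The results are applied to a rotating beam.
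\end{abstract}

\section{Introduction}

Over a long time horizon, optimal trajectories tend to stay near an optimal steady state. For linear-quadratic problems, this turnpike property is exponential under suitable controllability and observability assumptions (see, e.g.,~\cite{PZ,TZ15}). These assumptions fail for infinitely many undamped oscillators with a single bounded input. For weakly controllable hyperbolic systems, Han and Zuazua~\cite{HZ} bounded the Riccati operator from above and below, in two different norms, and proved an averaged turnpike property. For oscillators with separated frequencies $\omega_k$ and suitable control coefficients $b_k$, Zuyev and Tr\'elat~\cite{ZT} recently obtained a pointwise polynomial turnpike estimate in a weak norm.

Our starting point is a detail of the spectral analysis in~\cite{ZT}. The approximate decay rate $\lambda_k^0$ found there for the $k$th mode increases with $|b_k|$, but it decreases with every other $|b_j|$. The modes thus compete for the control, and we ask:
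\begin{quote}
\emph{Which combinations of modal relaxation times can a single actuator produce?}
\end{quote}
By the relaxation time $\tau_k$ we mean the infinite-horizon optimal cost of a unit of energy placed in the $k$th mode.

In this paper, we answer the question for every increasing sequence of positive frequencies tending to infinity. Put $\omega_{-k}=-\omega_k$ and $\tau_{-k}=\tau_k$, and form the Hermitian matrix with diagonal entries $\tau_j$ and off-diagonal entries $i/(\omega_j-\omega_k)$. A sequence of finite times is attainable if and only if the finite sections of this matrix are positive definite and their inverses are bounded in the Hilbert--Schmidt norm. The actuator is then unique up to signs, and we give a formula for it. For separated frequencies, the criterion says that $\sum\tau_k^{-2}<\infty$ and that Hilbert's inequality
\begin{equation}\label{hilbert}
\Bigl|\sum_{j\neq k}\frac{\overline{z_j}\,z_k}{\omega_j-\omega_k}\Bigr|\leq h\sum_j\tau_j|z_j|^2
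\end{equation}
holds with some $h<1$. Inequalities of this form go back to Montgomery and Vaughan~\cite{MV}; see~\cite{PL,Ya,Ro} for later work.

The answer has consequences for the design of actuators, a problem that is not convex in $b$. Existence results and numerical methods for linear-quadratic criteria can be found in~\cite{Mo,KKS}. Belabbas~\cite{Be} proved generic uniqueness of the optimal actuator for stable finite-dimensional systems and actuators of small norm. For skew-Hermitian matrices, Est\'evez and Yakubovich~\cite{EY} estimated the closed-loop decay rate and found nearly optimal actuators of small norm. Tr\'elat and Zuazua~\cite{TZ26} studied when a convex relaxation is exact for a different criterion, the least eigenvalue of the controllability Gramian.

We show that, for oscillators, the mean and worst-case costs with modal weights lead to convex problems in the variables $\tau_k$, for every bound on $\|b\|$ and without relaxation. The mean cost has a unique minimizer, up to signs, whenever its infimum is finite. For weights with square-summable reciprocals, the infimum of the worst-case cost over all actuators is exactly twice the best constant in the corresponding Hilbert inequality. We have not found these results, or the description of the attainable times, in the literature, even for finitely many oscillators.

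Several ingredients are classical. The matrix above is the Lax matrix of the Calogero--Moser system~\cite{Mos}. It appears because the Riccati equation turns out to be the commutator equation of Kazhdan, Kostant and Sternberg~\cite{KKS}. We compute its diagonal from Kalman's return difference identity~\cite{Ka}, which is also the main tool of~\cite{EY}. Our comparison lemma follows an argument familiar from power control in wireless networks~\cite{Yt}. The passage to infinitely many modes requires a further idea, since the Hilbert matrix is unbounded when there is no gap. It rests on a rigidity lemma for the relaxation times.

Section~\ref{sec_modal} introduces the problem and states the results, the main one being Theorem~\ref{thm_main}. Section~\ref{sec_proof} contains the proofs. Finitely many modes are treated in Section~\ref{sec_finite}, and the rigidity lemma is proved in Section~\ref{sec_rigid}. In Section~\ref{sec_beam}, we return to the rotating beam of~\cite{ZT}.

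\section{Oscillating system and its relaxation times}\label{sec_modal}

As in~\cite{ZT}, we study the system
\begin{equation}\label{sys}
\dot\xi_k=\omega_k\eta_k,\qquad \dot\eta_k=-\omega_k\xi_k+b_ku,\qquad k\in\mathbb N=\{1,2,\dots\},
\end{equation}
with $u(t)\in\R$. We write it as $\dot x=Ax+Bu$ for $x=(\xi,\eta)\in H=\ell^2\times\ell^2$, and solutions are understood in the mild sense. The energy of the $k$th mode is $E_k(x)=\xi_k^2+\eta_k^2$. Our standing assumptions are
\begin{equation}\label{A1}
b\in\ell^2(\R)\quad\text{and}\quad b_k\neq0\ \text{ for all }k,\tag{$A1$}
\end{equation}
\begin{equation}\label{A2}
0<\omega_1<\omega_2<\dots,\qquad \omega_k\to\infty.\tag{$A2$}
\end{equation}
A sequence $b$ satisfying~\eqref{A1} is called an \emph{actuator}. The frequencies are fixed, and the actuator varies. The gap condition
\begin{equation}\label{G}
\gamma:=\min\bigl\{2\omega_1,\ \inf_k(\omega_{k+1}-\omega_k)\bigr\}>0\tag{$G$}
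\end{equation}
is assumed only where it is mentioned. For a target $(\bar x,\bar u)\in H\times\R$, the turnpike property compares the following two problems.

\begin{problem}\label{pb_stat}\emph{(Static problem)}
Minimize $\|x-\bar x\|^2+|u-\bar u|^2$ subject to $Ax+Bu=0$.
\end{problem}

\begin{problem}\label{pb_dyn}\emph{(Dynamic problem)}
For $T>0$ and $x^0\in H$, minimize $\int_0^T(\|x-\bar x\|^2+|u-\bar u|^2)\,dt$ over the solutions of~\eqref{sys} with $x(0)=x^0$ and $u\in L^2(0,T)$.
\end{problem}

Each has a unique solution, by strict convexity. Since $A$ has a bounded inverse, the solution $(\hat x,\hat u)$ of Problem~\ref{pb_stat} has a multiplier $\hat\Lambda\in D(A^*)$ with $\hat x-\bar x=A^*\hat\Lambda$ and $\hat u-\bar u=B^*\hat\Lambda$. For the solution of Problem~\ref{pb_dyn}, the total deviation from the turnpike is
$$
I_T=\int_0^T\bigl(\|x(t)-\hat x\|^2+|u(t)-\hat u|^2\bigr)dt .
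$$
It is governed by the value function
$$
\V(y)=\inf\Bigl\{\int_0^\infty\bigl(\|x\|^2+|u|^2\bigr)dt\ \Big|\ \dot x=Ax+Bu,\ x(0)=y\Bigr\}\in[0,\infty].
$$

\begin{proposition}\label{prop_turnpike}
Under~\eqref{A1} and~\eqref{A2}, for every $x^0\in H$,
$$
\V(x^0-\hat x)\leq\sup_{T>0}I_T\leq \V(x^0-\hat x)+\|b\|\,\|\hat\Lambda\|^2 .
$$
\end{proposition}

Let $x^{k,1}$ and $x^{k,2}$ be the unit vectors of $H$ along the coordinates $\xi_k$ and $\eta_k$. The \emph{relaxation time} of the $k$th mode is
$$
\tau_k(b)=\tfrac12\bigl(\V(x^{k,1})+\V(x^{k,2})\bigr).
$$
The name is suggested by the scalar equation $\dot z=i\omega z+au$, whose optimal cost is $\tau|z(0)|^2$ and whose optimal solution decays like $e^{-t/\tau}$, with $\tau=1/|a|$. We call a sequence $\tau\in(0,\infty)^{\mathbb N}$ \emph{attainable} if $\tau=\tau(b)$ for some actuator $b$.

To state the results, we pass to complex coordinates. Let $\Zs=\mathbb Z\setminus\{0\}$, $J_N=\{j\in\Zs:|j|\leq N\}$, and
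$$
\omega_{-k}=-\omega_k,\qquad z_{\pm k}=\frac{\eta_k\pm i\xi_k}{\sqrt2},\qquad a_{\pm k}=\frac{b_k}{\sqrt2},\qquad m_j=a_j^2 .
$$
This change of variables is unitary, $\sum_jm_j=\|b\|^2$, and~\eqref{sys} becomes
\begin{equation}\label{sysC}
\dot z_j=i\omega_jz_j+a_ju,\qquad j\in\Zs .
\end{equation}
We allow complex states and controls. The real and imaginary parts of $(x,u)$ evolve independently, so $\V(x+iy)=\V(x)+\V(y)$ for $x,y\in H$. In particular, $\tau_k(b)=\V(e_k)=\V(e_{-k})$, where $e_j$ is the unit vector along $z_j$.

A positive sequence $w=(w_k)_{k\in\mathbb N}$ is always extended by $w_{-k}=w_k$, and inequalities between sequences are termwise. We introduce the following matrices indexed by $J_N$:
$$
\Gamma_{jk}=\frac{i}{\omega_j-\omega_k}\ \ (j\neq k),\qquad\Gamma_{jj}=0,
$$
$$
D_N(w)=\diag(w_j),\qquad L_N(w)=D_N(w)+\Gamma .
$$
Let $h(w)\in(0,\infty]$ be the least constant such that $-hD_N(w)\leq\Gamma\leq hD_N(w)$ for all $N$. This is the best constant in~\eqref{hilbert} for the weights $w$. Finally, put
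$$
\Nn(\tau)=\sup_N\bigl(\tr L_N(\tau)^{-2}\bigr)^{1/2}
$$
if all the $L_N(\tau)$ are positive definite, and $\Nn(\tau)=\infty$ otherwise.

\begin{theorem}\label{thm_main}
Assume~\eqref{A2}, and let $\tau\in(0,\infty)^{\mathbb N}$.
\begin{enumerate}
\item[1)] The sequence $\tau$ is attainable if and only if $\Nn(\tau)<\infty$.
\item[2)] In that case, the actuator is unique up to the signs of the $b_k$, and
\begin{equation}\label{inversion}
b_k^2=2\lim_{N\to\infty}\bigl(L_N(\tau)^{-2}\bigr)_{kk},\qquad \|b\|=\Nn(\tau).
\end{equation}
\item[3)] If $\tau=\tau(b)$, then every finite-valued $\tau'\geq\tau$ is attained by an actuator $b'$ with $|b'|\leq|b|$. If $\tau(b)$ and $\tau(b')$ are finite and $0<t<1$, then $t\tau(b)+(1-t)\tau(b')$ is attained by an actuator $b''$ with $|b''|\leq|b|^t|b'|^{1-t}$. In particular, the set $\{\Nn\leq r\}$ is convex for each $r>0$.
\item[4)] The conditions
\begin{equation}\label{criterion}
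\sum_{k=1}^\infty\tau_k^{-2}<\infty,\qquad h(\tau)<1
\end{equation}
are sufficient for attainability. They are necessary if $h(\tau)<1$ is replaced by $h(\tau)\leq1$. Under~\eqref{G}, they are necessary as they stand.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem_MV}
Let $d_k$ be the distance from $\omega_k$ to the nearest other $\omega_j$, $j\in\Zs$. The two inequalities of Montgomery and Vaughan~\cite{MV} state that
\begin{equation}\label{MV}
\|\Gamma\|\leq\pi/\gamma\quad\text{for all $N$, under~\eqref{G}},
\end{equation}
and that $h\bigl((1/d_k)_k\bigr)\leq3\pi/2$ in general. Hence $\tau_k=3\pi/(2d_k)+t_k$ is attainable whenever $t_k>0$ and $\sum t_k^{-2}<\infty$. In the other direction, the $2\times2$ minors of $L_N$ give $\tau_j\tau_k>(\omega_j-\omega_k)^{-2}$ for $j\neq k$, however strong the actuator is.
\end{remark}

The second result gives the direct map $b\mapsto\tau(b)$ and the whole value function. For a positive summable family $m=(m_j)_{j\in J}$ with $J\subset\Zs$, put
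\begin{equation}\label{defT}
\begin{gathered}
f_j(s)=\frac{m_j}{(s-\omega_j)^2},\qquad F(s)=1+\sum_{j\in J}f_j(s),\\
\T_k(m)=\frac1{2\pi}\int_\R\log\frac{F(s)}{f_k(s)}\,\frac{ds}{(s-\omega_k)^2},\qquad k\in J.
\end{gathered}
\end{equation}
The integrand is nonnegative. We write $F_m$ when the dependence on $m$ matters. For the family $m$ of an actuator, $F(-i\sigma)=0$ is the characteristic equation of~\cite{ZT}.

\begin{theorem}\label{thm_riccati}
Assume~\eqref{A1} and~\eqref{A2}.
\begin{enumerate}
\item[1)] We have $\tau_k(b)=\T_k(m)$ for all $k$. These numbers are all finite if
\begin{equation}\label{logint}
\int_\R\frac{\log F(s)}{1+s^2}\,ds<\infty,
\end{equation}
and all infinite otherwise. If $\omega_k\geq ck^p$ for some $c,p>0$, then~\eqref{logint} holds for every actuator.
\item[2)] Assume~\eqref{logint}, and put
$$
g_j=\operatorname{sgn}(a_j)\exp\Bigl(-\frac{i\omega_j}{\pi}\,\mathrm{p.v.}\!\int_0^\infty\frac{\log F(s)}{s^2-\omega_j^2}\,ds\Bigr).
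$$
For every finitely supported $z$,
\begin{equation}\label{Vformula}
\V(z)=\sum_j\tau_j(b)|z_j|^2+i\sum_{j\neq k}\frac{g_j\overline{g_k}\,\overline{z_j}\,z_k}{\omega_j-\omega_k},
\end{equation}
and $\V$ is the closure of this quadratic form. The associated self-adjoint operator $P$ (the Riccati operator) satisfies $\tr P^{-2}=\|b\|^2$.
\end{enumerate}
\end{theorem}

Formula~\eqref{defT} makes the competition between the modes exact: a finite $\tau_k(b)$ is strictly decreasing in $|b_k|$ and strictly increasing in every other $|b_j|$. Formula~\eqref{Vformula} shows that, after a rotation of each modal plane, the actuator changes only the diagonal of the Riccati operator.

\begin{corollary}\label{cor_gap}
Assume~\eqref{A1},~\eqref{A2} and~\eqref{G}. Then
\begin{equation}\label{tau_bounds}
1\leq\frac{|b_k|\,\tau_k(b)}{\sqrt2}\leq1+\sum_{j\in\Zs\setminus\{k\}}\frac{|a_j|}{|\omega_j-\omega_k|},
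\end{equation}
and the sum tends to zero as $k\to\infty$. For all $x\in H$,
\begin{equation}\label{V_bounds}
\sum_k\Bigl(\tau_k(b)-\frac\pi\gamma\Bigr)E_k(x)\leq\V(x)\leq\sum_k\Bigl(\tau_k(b)+\frac\pi\gamma\Bigr)E_k(x).
\end{equation}
Consequently, $\sup_TI_T<\infty$ if and only if $\sum_kE_k(x^0)/|b_k|<\infty$.
\end{corollary}

We now turn to the choice of the actuator. For positive sequences $\rho\in\ell^1$ and $w$, consider the criteria
$$
M(b)=\sum_k\rho_k\tau_k(b),\qquad K(b)=\sup\Bigl\{\V(x)\ \Big|\ x\in H,\ \sum_kw_kE_k(x)\leq1\Bigr\}.
$$
The first is the mean of $\V(x)$ when the modes of $x$ have energies $\rho_k$ and independent uniform phases. By Proposition~\ref{prop_turnpike}, the second is the best constant in the integral turnpike inequality
$$
I_T\leq K\sum_kw_kE_k(x^0-\hat x)+\|b\|\,\|\hat\Lambda\|^2 .
$$
Let $M_r$ and $K_r$ be the infima of $M$ and $K$ over the actuators with $\|b\|\leq r$.

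\begin{theorem}\label{thm_design}
Assume~\eqref{A2}, and let $r>0$. Put
$$
S=\sqrt2\Bigl(\sum_{k=1}^\infty\rho_k^{2/3}\Bigr)^{3/2},\qquad \sigma=\Bigl(2\sum_{k=1}^\infty w_k^{-2}\Bigr)^{1/2},
$$
where infinite values are allowed.
\begin{enumerate}
\item[1)] If $M_r<\infty$, it is attained by exactly one actuator, up to signs. Under~\eqref{G},
$$
\frac Sr\leq M_r\leq\frac Sr+\frac\pi\gamma\sum_{k=1}^\infty\rho_k .
$$
\item[2)] We have
$$
\max\Bigl\{2h(w),\frac\sigma r\Bigr\}\leq K_r\leq2h(w)+\frac\sigma r .
$$
In particular, $\inf_bK(b)=2h(w)$ if $\sigma<\infty$. If $K_r<\infty$, it is attained, and under~\eqref{G} the minimizer is unique up to signs.
\end{enumerate}
\end{theorem}

\begin{remark}
The proofs also apply to finitely many oscillators. In that case, the choice $w\equiv1$ gives $\inf_b\|P\|=2\|\Gamma\|\leq2\pi/\gamma$. The last quantity is the observation time in Ingham's inequality, and it does not depend on the number of modes.
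\end{remark}

\section{Proofs of Theorems~\ref{thm_main}--\ref{thm_design}}\label{sec_proof}

Two elementary facts will be used repeatedly. First, $\overline\Gamma=-\Gamma$, so a matrix inequality between $\Gamma$ and real diagonal matrices remains true when $\Gamma$ is replaced by $-\Gamma$. Second, by the min-max principle, $0<X\leq Y$ implies $\tr X^2\leq\tr Y^2$ and $\tr Y^{-2}\leq\tr X^{-2}$.

\subsection{Analysis of finitely many modes}\label{sec_finite}

In this subsection, $J$ is a finite set and the $\omega_j$, $j\in J$, are arbitrary distinct real numbers. We keep the notation~\eqref{defT} and put $\Omega=\diag(\omega_j)$, $L(\tau)=\diag(\tau_j)+\Gamma$ and $\one=(1,\dots,1)^\top$.

If $a\in\mathbb C^J$ has no zero entry, the system $\dot z=i\Omega z+au$ is controllable. By the classical theory~\cite{LR}, its optimal cost is $z^*Pz$, where $P$ is the only positive definite solution of
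\begin{equation}\label{ARE}
i(P\Omega-\Omega P)+I=Paa^*P,
\end{equation}
and the eigenvalues of $i\Omega-aa^*P$ have negative real parts.

\begin{lemma}\label{lem_finite}
\begin{enumerate}
\item[1)] Let $m_j=|a_j|^2>0$, $g=Pa$ and $G=\diag(g_j)$. Then $P=GL(\T(m))G^*$, and
\begin{equation}\label{phase}
g_k=\frac{a_k}{|a_k|}\exp\Bigl(-\frac{i}{2\pi}\,\mathrm{p.v.}\!\int_\R\frac{\log F(s)}{s-\omega_k}\,ds\Bigr).
\end{equation}
\item[2)] The map $\T$ is a bijection from $(0,\infty)^J$ onto $\{\tau\in\R^J:L(\tau)>0\}$. Its inverse is given by
\begin{equation}\label{inv_finite}
m_j=\bigl|(L(\tau)^{-1}\one)_j\bigr|^2=\bigl(L(\tau)^{-2}\bigr)_{jj}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1) Entry by entry,~\eqref{ARE} reads $i(\omega_k-\omega_j)P_{jk}+\delta_{jk}=g_j\overline{g_k}$. Hence $|g_j|=1$ and $P=GL(\tau)G^*$ with $\tau_j=P_{jj}$. The vector $v=G^*a$ satisfies $L(\tau)v=\one$ and $|v_j|^2=m_j$. The return difference
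$$
\Phi(s)=\frac{\det(isI-i\Omega+ag^*)}{\det(isI-i\Omega)}=1-i\sum_j\frac{v_j}{s-\omega_j}
$$
has no zeros or poles in the open lower half-plane. Fix $k$ and put $\psi(s)=i(s-\omega_k)\Phi(s)/v_k$. Then $\psi(\omega_k)=1$, and the $k$th row of $L(\tau)v=\one$ gives
$$
\psi'(\omega_k)=\frac i{v_k}\bigl(1-(\Gamma v)_k\bigr)=i\tau_k .
$$
This derivative is purely imaginary, so the principal part of the rational function $\Phi(s)\overline{\Phi(\bar s)}$ at $\omega_k$ is $f_k(s)$. This holds for each $k$, and $\Phi(\infty)=1$. Therefore $|\Phi|^2=F$ on $\R$, which is Kalman's identity, and $|\psi|^2=F/f_k$ on $\R$.

If $\operatorname{Im}\zeta\geq0$, the function $\log|s-\zeta|$ is the Poisson integral of its boundary values in the lower half-plane. The same is therefore true of $\log|\psi|$ and $\log|\Phi|$. Thus, for $y>0$,
$$
\frac{\log|\psi(\omega_k-iy)|}{y}=\frac1{2\pi}\int_\R\log\frac{F(s)}{f_k(s)}\,\frac{ds}{(s-\omega_k)^2+y^2}.
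$$
As $y\downarrow0$, the left-hand side tends to $\tau_k$ and the right-hand side increases to $\T_k(m)$.

Similarly, for $\operatorname{Im}\zeta<0$,
$$
\log\Phi(\zeta)=\frac1{2\pi i}\int_\R\frac{\log F(s)}{\zeta-s}\,ds,
$$
since both sides have the same real part and vanish at $-i\infty$. Take imaginary parts at $\zeta=\omega_k-iy$, where $\Phi(\zeta)\sim v_k/y$ as $y\downarrow0$. Near $\omega_k$, the function $\log F$ is the sum of $-2\log|s-\omega_k|$ and a smooth function. The limit is therefore
$$
\arg v_k=\frac1{2\pi}\,\mathrm{p.v.}\!\int_\R\frac{\log F(s)}{s-\omega_k}\,ds .
$$
Since $v_k=\overline{g_k}a_k$, this is~\eqref{phase}.

2) For every $\tau$, the matrix $L=L(\tau)$ satisfies
\begin{equation}\label{CM}
i(L\Omega-\Omega L)+I=\one\one^* .
\end{equation}
Suppose that $L>0$, and put $v=L^{-1}\one$. Multiplying~\eqref{CM} by $L^{-1}$ on both sides gives $i(\Omega L^{-1}-L^{-1}\Omega)+L^{-2}=vv^*$. The commutator has zero diagonal, so $|v_j|^2=(L^{-2})_{jj}>0$. By~\eqref{CM}, $L$ is the positive definite solution of~\eqref{ARE} for $a=v$. Part~1) then gives $\tau=\T(m)$ for the family~\eqref{inv_finite}. Conversely, for any $m$, the proof of~1) shows that $L(\T(m))>0$ and that $m_j=|(L(\T(m))^{-1}\one)_j|^2$.
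\end{proof}

Although it is not needed below, we record what the lemma gives for an infinitely strong actuator. It is the sharp form of Hilbert's inequality for prescribed moduli. Identities for the moduli of the eigenvectors of weighted Hilbert matrices were used earlier in~\cite{MV,PL}.

\begin{corollary}
For finitely many distinct real $\omega_j$ and positive $m_j$,
$$
\max_{|z_j|^2=m_j}\Bigl|\sum_{j\neq k}\frac{\overline{z_j}\,z_k}{\omega_j-\omega_k}\Bigr|
=\frac1{2\pi}\int_\R\sum_kf_k(s)\log\frac{\sum_jf_j(s)}{f_k(s)}\,ds .
$$
\end{corollary}

\begin{proof}
As $t\to\infty$, $\T(tm)$ decreases to a limit $\tau$, and the right-hand side equals $\sum m_k\tau_k$. Since $L(\tau)\geq0$, this sum is an upper bound for the left-hand side. By~\eqref{inv_finite}, the entries of $t^{-1/2}L(\T(tm))^{-1}\one$ have moduli $\sqrt{m_j}$. Any limit point $z$ of these vectors satisfies $L(\tau)z=0$, and so attains the bound.
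\end{proof}

\subsection{Passage to infinitely many modes}

Let $\V_T$ be the value function with the integral restricted to $(0,T)$. Let $\V^N(z)$ be the infinite-horizon optimal cost of the subsystem of~\eqref{sysC} indexed by $J_N$, and let $P_N$ be its matrix.

\begin{lemma}\label{lem_limit}
For every $z$, we have $\V_T(z)\uparrow\V(z)$ as $T\to\infty$ and $\V^N(z)\uparrow\V(z)$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Both families are nondecreasing and bounded above by $\V(z)$. Suppose that one of them has a finite limit $C$. The corresponding optimal controls, extended by zero if necessary, are bounded in $L^2(0,\infty)$. A subsequence therefore converges weakly to some $u$. For fixed $N_0$ and $T_0$, the functional $\int_0^{T_0}(\sum_{j\in J_{N_0}}|z_j|^2+|u|^2)\,dt$ is convex and continuous in the control, so its value at $u$ is at most $C$. Letting $N_0,T_0\to\infty$ gives $\V(z)\leq C$.
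\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_turnpike}]
Put $y=x-\hat x$ and $v=u-\hat u$, so that $\dot y=Ay+Bv$. By the equations for $\hat\Lambda$, the cost in Problem~\ref{pb_dyn} differs by a constant from
$$
\|(y,v)\|_{L^2(0,T)}^2+2\langle\hat\Lambda,y(T)\rangle .
$$
Write the optimal pair as $(y_1,v_1)+(y_2,v_2)$, where $(y_1,v_1)$ realizes $\V_T(x^0-\hat x)$. The pair $(y_1,v_1)$ is orthogonal in $L^2(0,T)$ to all trajectories starting from zero. Hence $I_T=\V_T(x^0-\hat x)+e$, where $e=\|(y_2,v_2)\|^2_{L^2(0,T)}$. Moreover, $(y_2,v_2)$ minimizes the displayed functional over the linear space of these trajectories, so $e=-\langle\hat\Lambda,y_2(T)\rangle$. Since $A$ is skew-adjoint,
$$
\|y_2(T)\|^2=2\int_0^T\langle y_2,Bv_2\rangle\,dt\leq\|b\|\,e .
$$
Thus $0\leq e\leq\|b\|\,\|\hat\Lambda\|^2$, and Lemma~\ref{lem_limit} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_riccati}, part~1)]
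By Lemmas~\ref{lem_finite} and~\ref{lem_limit} and monotone convergence,
\begin{equation}\label{tau_limit}
\tau_k(b)=\lim_N\V^N(e_k)=\lim_N\T_k(m|_{J_N})=\T_k(m).
\end{equation}
Near $\omega_k$ we have $F/f_k=1+O((s-\omega_k)^2)$, so the integrand in~\eqref{defT} is bounded there. Away from $\omega_k$, the function $(s-\omega_k)^{-2}\log f_k$ is integrable. Since $\log F$ is locally integrable, $\T_k(m)<\infty$ is equivalent to~\eqref{logint}. This argument applies to every positive summable family on $\Zs$.

Finally, $F(s)\leq1+\|b\|^2/d(s)^2$, where $d(s)=\min_j|s-\omega_j|$. Hence, for $n\in\mathbb Z$,
$$
\int_n^{n+1}F^{1/3}ds\leq C\bigl(1+\#\{j:|\omega_j|\leq|n|+2\}\bigr).
$$
If $\omega_k\geq ck^p$, Jensen's inequality gives $\int_n^{n+1}\log F\,ds=O(\log(2+|n|))$, and~\eqref{logint} follows.
\end{proof}

The interpretation of $M(b)$ as a mean follows in the same way. Indeed, the mean of $\V^N(x)$ is $\sum_{k=1}^N\rho_k\V^N(e_k)$, which increases to $M(b)$.

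\subsection{Comparison and rigidity}\label{sec_rigid}

\begin{lemma}\label{lem_comp}
Let $J'\subset J\subset\Zs$, with $J'$ finite. Let $m$ and $m'$ be positive summable families on $J$ and $J'$, respectively. If $\T_k(m)\leq\T_k(m')$ for all $k\in J'$, then $m'\leq m$ on $J'$.
\end{lemma}

\begin{proof}
Let the maximum $q$ of $m'_j/m_j$ over $J'$ be attained at $j=k$. If $q>1$, then $F_{m'}<qF_m$ and $m_k'=qm_k$. Since $\T_k(m')$ is finite,~\eqref{defT} gives $\T_k(m')<\T_k(m)$, a contradiction.
\end{proof}

For infinitely many modes, the ratio $m'_j/m_j$ need not have a maximum. The next lemma replaces that argument, and it is the key step in the proof of uniqueness.

\begin{lemma}\label{lem_rigid}
Assume~\eqref{A2}. Let $\tilde m\leq m$ be positive summable families on $\Zs$ such that $\T_j(\tilde m)=\T_j(m)<\infty$ for all $j$. Then $\tilde m=m$.
\end{lemma}

\begin{proof}
Let $\tilde f_j$ and $\tilde F$ correspond to $\tilde m$, and put $R=F/\tilde F\geq1$. The hypothesis and the definitions give, respectively,
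\begin{equation}\label{two_id}
\int_\R f_j\log\frac{f_j}{R\tilde f_j}\,ds=0,\qquad\sum_j(f_j-R\tilde f_j)=R-1,
\end{equation}
where the integrals converge absolutely. We will combine these identities with a cut-off in $j$.

For $\chi\geq0$ and $c>0$, put $\Psi(\chi,c)=\chi\log(\chi/c)-\chi+c$, with $0\log0=0$. Then $0\leq\Psi(\chi,c)\leq(\chi-c)^2/c$. For $p,q>0$, the inequality $\Psi(\chi p,cq)\geq0$ can be written as
\begin{equation}\label{gibbs}
c\,(p-q)\leq\chi p\log\frac pq+p\,\Psi(\chi,c).
\end{equation}
Fix $\varepsilon\in(0,1)$ and $n\geq1$, and put
$$
\phi(s)=\max\Bigl\{1-\frac{|s|}n,0\Bigr\},\qquad\phi_j=\phi(\omega_j),\qquad\delta(s)=\frac{\varepsilon}{(1+s^2)F(s)}.
$$
Apply~\eqref{gibbs} with $p=f_j$, $q=R\tilde f_j$, $\chi=\phi_j^2$ and $c=\phi^2+\delta$, then sum over $j$ and integrate. By~\eqref{A2}, only finitely many $\phi_j$ are nonzero, so~\eqref{two_id} yields
\begin{equation}\label{cutoff}
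\int_\R\phi^2(R-1)\,ds\leq\sum_j\int_\R f_j\,\Psi(\phi_j^2,\phi^2+\delta)\,ds .
\end{equation}

We claim that, for almost every $s$,
\begin{equation}\label{claim}
\Psi(\phi_j^2,\phi^2+\delta)\leq\delta+9(\phi-\phi_j)^2+20\,\frac{(s-\omega_j)^2}{n^2+s^2}\log\frac1\delta .
\end{equation}
There are three cases.
\begin{itemize}
\item If $\phi_j=0$, the left-hand side equals $\phi^2+\delta$.
\item If $\phi(s)\geq\phi_j/2>0$, it is at most
$$
\delta+\Psi(\phi_j^2,\phi^2)\leq\delta+\frac{(\phi_j^2-\phi^2)^2}{\phi^2}\leq\delta+9(\phi-\phi_j)^2 .
$$
\item If $\phi(s)<\phi_j/2$, it is at most $\delta+\phi_j^2\log(1/\delta)$. Here $|\omega_j|<n$, and $|s-\omega_j|\geq n\phi_j/2$ because $\phi$ is $1/n$-Lipschitz. Thus $\phi_j^2/(s-\omega_j)^2$ is at most $4/n^2$, and it is at most $4/s^2$ when $|s|\geq2n$. It is therefore at most $20/(n^2+s^2)$.
\end{itemize}
This proves~\eqref{claim}.

Now $\int_\R\delta\sum_jf_j\,ds\leq\pi\varepsilon$, and
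$$
\int_\R\frac{(\phi-\phi_j)^2}{(s-\omega_j)^2}\,ds\leq\int_\R\min\{n^{-2},t^{-2}\}\,dt=\frac4n .
$$
Inserting~\eqref{claim} into~\eqref{cutoff}, we obtain
$$
\int_\R\phi^2(R-1)\,ds\leq\pi\varepsilon+\Bigl(\frac{36}n+20\int_\R\frac{\log(1/\delta(s))}{n^2+s^2}\,ds\Bigr)\sum_jm_j .
$$
Since $\T_j(m)<\infty$, condition~\eqref{logint} holds. The last integral therefore tends to zero as $n\to\infty$, by dominated convergence. Hence $\int_\R(R-1)\,ds\leq\pi\varepsilon$ for every $\varepsilon\in(0,1)$. It follows that $F=\tilde F$, and so $m=\tilde m$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm_main}}

Suppose that $L_N(\tau)>0$ for all $N$, and put $m_j^N=(L_N(\tau)^{-2})_{jj}$ for $j\in J_N$. By Lemma~\ref{lem_finite}, $\T_j(m^N)=\tau_j$ on $J_N$. By Lemma~\ref{lem_comp}, $m^N\leq m^{N+1}$ on $J_N$. The permutation $j\mapsto-j$ transforms $L_N(\tau)$ into its complex conjugate, so $m^N_{-j}=m^N_j$. Thus $\tilde m_j=\lim_Nm_j^N\in(0,\infty]$ exists, is even in $j$, and satisfies $\sum_j\tilde m_j=\Nn(\tau)^2$.

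\smallskip
\noindent\emph{Sufficiency.} Assume that $\Nn(\tau)<\infty$, and fix $k$. Put
$$
U_N=\frac1{\tilde f_k}\Bigl(1+\sum_{j\in J_N\setminus\{k\}}\frac{m_j^N}{(s-\omega_j)^2}\Bigr),\qquad\kappa_N=\frac{\tilde m_k}{m_k^N}.
$$
Then $U_N\uparrow U=\tilde F/\tilde f_k-1$ and $\kappa_N\downarrow1$, and
$$
\log(1+U_N)\leq\log(1+\kappa_NU_N)\leq\kappa_N\log(1+U).
$$
The integral of the middle term against $ds/(2\pi(s-\omega_k)^2)$ is $\T_k(m^N)=\tau_k$. Letting $N\to\infty$ gives $\T_k(\tilde m)=\tau_k$. By~\eqref{tau_limit}, the actuator $b_k=\sqrt{2\tilde m_k}$ attains $\tau$.

\smallskip
\noindent\emph{Necessity and uniqueness.} Assume that $\tau=\tau(b)$, and let $m$ correspond to $b$. Since $\tau\geq\T(m|_{J_N})$ on $J_N$, Lemma~\ref{lem_finite} gives $L_N(\tau)>0$. Lemma~\ref{lem_comp} gives $m^N\leq m$. Hence $\tilde m\leq m$ and $\Nn(\tau)\leq\|b\|<\infty$. By the previous step, $\T(\tilde m)=\tau=\T(m)$, and Lemma~\ref{lem_rigid} yields $m=\tilde m$. This proves assertions~1) and~2).

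\smallskip
\noindent\emph{Assertion~3).} If $\tau'\geq\tau(b)$, then $\Nn(\tau')\leq\Nn(\tau(b))$, so $\tau'$ is attained by some $b'$. By Lemma~\ref{lem_comp}, the diagonal of $L_N(\tau')^{-2}$ is at most $m$. Formula~\eqref{inversion} then gives $|b'|\leq|b|$.

Next, for any two actuators, H\"older's inequality gives $F_{m^t(m')^{1-t}}\leq F_m^tF_{m'}^{1-t}$. Hence, by~\eqref{defT},
$$
\tau\bigl(|b|^t|b'|^{1-t}\bigr)\leq t\tau(b)+(1-t)\tau(b').
$$
The second statement now follows from the first. The convexity of $\{\Nn\leq r\}$ follows from $\|b''\|\leq\|b\|^t\|b'\|^{1-t}$.

\smallskip
\noindent\emph{Assertion~4).} If~\eqref{criterion} holds, then $L_N(\tau)\geq(1-h(\tau))D_N(\tau)$, so $\Nn(\tau)<\infty$. Conversely, let $\tau=\tau(b)$. The positivity of all the $L_N(\tau)$ gives $h(\tau)\leq1$. Jensen's inequality gives $(L_N(\tau)^{-2})_{kk}\geq\tau_k^{-2}$, so that
\begin{equation}\label{tau_lower}
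2\tau_k^{-2}\leq b_k^2 .
\end{equation}
Assume now~\eqref{G}, and put $\kappa=\pi\|b\|/\gamma$. From $\tr L_N(\tau)^{-2}\leq\|b\|^2$ we get $L_N(\tau)\geq I/\|b\|$. By~\eqref{MV},
$$
-\Gamma\leq\frac\pi\gamma I\leq\kappa\bigl(D_N(\tau)+\Gamma\bigr).
$$
Hence $h(\tau)\leq\kappa/(1+\kappa)<1$. \qed

\subsection{End of the proof of Theorem~\ref{thm_riccati}}

Assume~\eqref{logint}, and put $\tau=\tau(b)$. Let $F_N$ correspond to $m|_{J_N}$. Since $F_N$ is even, the phases~\eqref{phase} of the truncated system are given by the formula for $g_j$ in the theorem, with $F_N$ in place of $F$. We have
$$
0\leq\log\frac F{F_N}\leq\min\Bigl\{\log F,\ \frac{F-F_N}{f_j}\Bigr\},\qquad j\in J_N .
$$
Using the second bound near $|\omega_j|$ and the first elsewhere, we see by dominated convergence that these phases tend to $g_j$. Lemmas~\ref{lem_finite} and~\ref{lem_limit} now give~\eqref{Vformula}.

As the limit of an increasing sequence of bounded nonnegative quadratic forms, $\V$ is a lower semicontinuous quadratic form, and hence a closed one~\cite{Si}. It is densely defined by~\eqref{Vformula}. By~\eqref{inv_finite}, $\tr P_N^{-2}=\sum_{j\in J_N}m_j\leq\|b\|^2$, which also gives $\V(z)\geq\|z\|^2/\|b\|$.

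Let $P_0$ be the operator associated with the closure of the restriction of $\V$ to finitely supported vectors. Put $Q=P^{-1}$ and $Q_0=P_0^{-1}$. Then
$$
\langle Qp,p\rangle=\sup_z\bigl(2\operatorname{Re}\langle p,z\rangle-\V(z)\bigr),
$$
and $\langle Q_0p,p\rangle$ is the same supremum over finitely supported $z$. Thus $0\leq Q_0\leq Q$. Let $\Pi_N$ be the projection onto $\mathbb C^{J_N}$, and let $G=\diag(g_j)_{j\in J_N}$. Restricting the supremum to $z\in\mathbb C^{J_N}$ on one side, and using $\V\geq\V^N$ on the other, we get
$$
GL_N(\tau)^{-1}G^*\leq\Pi_NQ_0\Pi_N\leq\Pi_NQ\Pi_N\leq P_N^{-1}\quad\text{on }\mathbb C^{J_N}.
$$
Taking the traces of the squares and letting $N\to\infty$ gives
$$
\Nn(\tau)^2\leq\tr Q_0^2\leq\tr Q^2\leq\|b\|^2 .
$$
The two extreme terms are equal by Theorem~\ref{thm_main}. Therefore $\tr P^{-2}=\|b\|^2$, and
$$
0=\tr Q^2-\tr Q_0^2=2\tr Q_0(Q-Q_0)+\tr(Q-Q_0)^2 .
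$$
Both terms on the right are nonnegative, so $Q=Q_0$. Hence $\V$ is the closure of the form~\eqref{Vformula}. \qed

\begin{proof}[Proof of Corollary~\ref{cor_gap}]
Condition~\eqref{G} implies $\omega_k\geq\gamma k/2$, so~\eqref{logint} holds. The lower bound in~\eqref{tau_bounds} is~\eqref{tau_lower}. For the upper bound, Lemma~\ref{lem_finite} provides a vector $v$ with $|v_j|=|a_j|$ and $L(\T(m|_{J_N}))v=\one$. Take moduli in the $k$th row and let $N\to\infty$. Since $|\omega_j-\omega_k|\geq\gamma|j-k|/2$, the sum in~\eqref{tau_bounds} is bounded by a convolution of two $\ell^2$ sequences, and so tends to zero.

For finitely supported states,~\eqref{V_bounds} follows from~\eqref{Vformula} and~\eqref{MV}. The upper bound extends to $H$ because $\V$ is lower semicontinuous. The lower bound extends by Fatou's lemma, because $\V$ is the closure of~\eqref{Vformula}. Finally, $E_k(\hat x)=\hat u^2b_k^2/\omega_k^2$, so $\sum_kE_k(\hat x)/|b_k|<\infty$. The last assertion thus follows from Proposition~\ref{prop_turnpike}.
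\end{proof}

\begin{remark}
The rate mentioned in the introduction, $\lambda_k^0$ of~\cite{ZT}, is given in our notation by
$$
(\lambda_k^0)^{-2}=\frac1{m_k}\Bigl(1+\sum_{j\in\Zs\setminus\{k\}}\frac{m_j}{(\omega_j-\omega_k)^2}\Bigr).
$$
One always has $\tau_k(b)\geq1/\lambda_k^0$. Indeed, the substitution $t=1/(s-\omega_k)$ turns~\eqref{defT} into $\frac1{2\pi}\int_\R\log\bigl(1+\sum_l\mu_l(t-t_l)^{-2}\bigr)dt$, with real $t_l$ and positive $\mu_l$ of total mass $(\lambda_k^0)^{-2}$. It remains to use the concavity of the logarithm and the identity $\int_\R\log(1+c^2/t^2)\,dt=2\pi c$ for $c>0$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm_design}}

If $M(b)$ or $K(b)$ is finite, then so is $\tau(b)$. By Theorem~\ref{thm_main}, we may therefore minimize over the convex set $\{\tau:\Nn(\tau)\leq r\}$. The criterion $M$ is linear in $\tau$. By~\eqref{Vformula} and the lower semicontinuity of $\V$,
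\begin{equation}\label{KLMI}
K(b)\leq C\quad\Longleftrightarrow\quad L_N(\tau(b))\leq CD_N(w)\ \text{ for all }N .
\end{equation}
Hence $K$ is convex in $\tau$.

\smallskip
\noindent\emph{Existence.} Along a minimizing sequence, each $\tau_k$ is bounded, since $\tau_k\leq M/\rho_k$ and $\tau_k\leq Kw_k$. Extract a subsequence that converges termwise. The inequalities $L_N(\tau)\geq I/r$ and $\tr L_N(\tau)^{-2}\leq r^2$ pass to the limit. The limit is a minimizer, by Fatou's lemma for $M$ and by~\eqref{KLMI} for $K$.

\smallskip
\noindent\emph{Uniqueness.} Let $b$ and $b'$ be minimizers with $|b|\neq|b'|$, and put $\tau=\frac12(\tau(b)+\tau(b'))$. By convexity, the actuator $b''$ that attains $\tau$ is again a minimizer. By Theorem~\ref{thm_main},
$$
\|b''\|^2\leq\sum_k|b_kb_k'|<r^2 .
$$
Multiplying $b''$ by a number slightly greater than one strictly decreases every $\tau_k$, by~\eqref{defT}. For $M$, this is a contradiction.

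For $K$, assume~\eqref{G}. Then $h(\tau)<1$ and $(1-h(\tau))D_N(\tau)\leq L_N(\tau)\leq2D_N(\tau)$. Hence, for small $\varepsilon>0$,
$$
\Bigl(1-\frac\varepsilon{1-h(\tau)}\Bigr)L_N(\tau)\leq L_N\bigl((1-\varepsilon)\tau\bigr)\leq\Bigl(1-\frac\varepsilon2\Bigr)L_N(\tau).
$$
Thus $(1-\varepsilon)\tau$ is attained by an actuator of norm at most $r$, for which $K\leq(1-\varepsilon/2)K_r$. Since $K_r\geq\tau_1/w_1>0$, this is again a contradiction.

\smallskip
\noindent\emph{Bounds for $M_r$.} By~\eqref{tau_lower}, we have $2\sum_{k\geq1}\tau_k^{-2}\leq r^2$. H\"older's inequality
$$
\sum_{k\geq1}\rho_k^{2/3}\leq\Bigl(\sum_{k\geq1}\rho_k\tau_k\Bigr)^{2/3}\Bigl(\sum_{k\geq1}\tau_k^{-2}\Bigr)^{1/3}
$$
then gives $M_r\geq S/r$. If $S<\infty$ and~\eqref{G} holds, take
$$
\tau_k=\frac\pi\gamma+c\rho_k^{-1/3},\qquad c=\frac1r\Bigl(2\sum_{k\geq1}\rho_k^{2/3}\Bigr)^{1/2}.
$$
By~\eqref{MV}, $L_N(\tau)\geq cD_N(\rho^{-1/3})$, so $\Nn(\tau)\leq r$. The sum $\sum\rho_k\tau_k$ is the stated upper bound.

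\smallskip
\noindent\emph{Bounds for $K_r$.} Let $\|b\|\leq r$, $C=K(b)<\infty$ and $\tau=\tau(b)$. From $\tau\leq Cw$ and~\eqref{tau_lower} we get $C\geq\sigma/r$. By~\eqref{KLMI} and complex conjugation, both $D_N(\tau)+\Gamma$ and $D_N(\tau)-\Gamma$ lie between $0$ and $CD_N(w)$. Subtracting gives
$$
-CD_N(w)\leq2\Gamma\leq CD_N(w),
$$
that is, $C\geq2h(w)$. Conversely, if $h(w)$ and $\sigma$ are finite, take $\tau=(h(w)+\sigma/r)w$. Then
$$
\frac\sigma rD_N(w)\leq L_N(\tau)\leq\Bigl(2h(w)+\frac\sigma r\Bigr)D_N(w).
$$
The first inequality gives $\Nn(\tau)\leq r$, and the second gives the upper bound. \qed

\section{Application to a rotating beam}\label{sec_beam}

Let $Y(x,t)$ be the deflection of an Euler--Bernoulli beam that is clamped at $x=0$ and free at $x=l$:
$$
Y_{tt}+c^2Y_{xxxx}=\varphi(x)u(t),\qquad\varphi\in L^2(0,l).
$$
Expansion in the orthonormal eigenfunctions $W_k$ leads to~\eqref{sys} with $b_k=\langle\varphi,W_k\rangle$, so that $\|b\|=\|\varphi\|_{L^2}$. The frequencies are $\omega_k=c\delta_k^2/l^2$, where $\delta_k=\pi(k-\frac12)+o(1)$ are the positive roots of $1+\cos\delta\cosh\delta=0$. Conditions~\eqref{A2} and~\eqref{G} hold. The model of~\cite[Section~4]{ZT}, in which the beam is attached to a rotating hub of radius $d>0$, corresponds to $\varphi(x)=-(x+d)$. In that model, $|b_k|\asymp1/k$.

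For the hub, Theorem~\ref{thm_riccati} gives
$$
\tr P^{-2}=\frac{(l+d)^3-d^3}{3},
$$
which is the moment of inertia of a beam of unit density about the axis of rotation. Since $|\omega_j-\omega_k|\asymp|j^2-k^2|$ for distinct $j,k\in\mathbb N$, the sum in~\eqref{tau_bounds} is $O(k^{-2}\log k)$. Hence
$$
\tau_k(b)=\frac{\sqrt2}{|b_k|}+O\Bigl(\frac{\log k}k\Bigr).
$$
By Corollary~\ref{cor_gap}, \emph{for every target, the total deviation $I_T$ of the state and the control from the turnpike is bounded in $T$ if and only if $\sum_kk\,E_k(x^0)<\infty$}. For comparison, the pointwise weak-norm estimate of~\cite{ZT} assumes that $\sum_kk^2E_k(x^0)<\infty$.

Now let the profile $\varphi$ be free. By Theorem~\ref{thm_main} and~\eqref{MV}, for each $q>\frac12$ and $C>0$ there is a profile whose relaxation times are exactly $\tau_k=\pi/\gamma+Ck^q$. Its coefficients are given by~\eqref{inversion}. No profile has $\tau_k=O(\sqrt k)$. Accordingly, for the weights $w_k=k^q$, the turnpike constant $K$ of the hub is finite exactly when $q\geq1$, whereas some profile has a finite constant exactly when $q>\frac12$. For each such $q$ and each bound on $\|\varphi\|_{L^2}$, the best profile is unique up to the signs of its modal coefficients.

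\section{Conclusion}

We have described how one control can be shared among infinitely many oscillators with distinct positive frequencies tending to infinity. When they are finite, the relaxation times serve as coordinates for the actuator, up to signs. In these coordinates, the Riccati operator is a diagonal plus a fixed Hilbert matrix, up to modal rotations, and a bound on the actuator is a convex constraint.

The same results apply to the tuning of the cost when the actuator is fixed. Replacing $\|x\|^2$ by $\sum c_k^2E_k(x)$ amounts, after rescaling the modes, to replacing $b_k$ by $c_kb_k$. Each attainable sequence of times is thus produced by exactly one sequence of positive weights with $(c_kb_k)\in\ell^2$.

Our statements concern the deviation from the turnpike integrated over time, and we do not claim pointwise decay rates. The following questions are left open:
\begin{itemize}
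\item describe the attainable times for several inputs, or for a finite horizon, where the Riccati equation no longer has the rank-one form~\eqref{CM};
\item decide whether the relaxation times determine the actuator when the frequencies have finite accumulation points, a case not covered by Lemma~\ref{lem_rigid};
\item decide whether the minimizer of the worst-case cost is unique without the gap condition.
\end{itemize}

\end{document}
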